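\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,mdframed}
\usepackage[hidelinks]{hyperref}
\algtext*{EndFor}
\algtext*{EndIf}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\congest}{\textnormal{\textsc{Congest}}}
\newcommand{\local}{\textnormal{\textsc{Local}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\Short}{\operatorname{Short}}
\newcommand{\Long}{\operatorname{Long}}
\newcommand{\pth}{\operatorname{path}}
\newcommand{\code}{\mathcal{C}}

\title{Approximating Minimum Dominating Set\\ with $O(\log\Delta/\log\log\Delta)$ Awake Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
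Ji, Pai, and Pemmaraju (2026) showed that \textit{Minimum Dominating Set (MDS)} has an expected $O(\log\Delta)$-approximation in the sleeping \congest{} model with $O(\log^2\Delta)$ rounds and $O(\log\Delta)$ awake complexity. They asked whether $o(\log\Delta)$ awake rounds suffice, and whether awake lower bounds can be proved for approximate MDS. We answer both questions. For every constant $\eps>0$, we give a sleeping \congest{} algorithm with expected approximation ratio $(1+\eps)\ln\Delta+O(1)$ that runs in $O(\log^2\Delta)$ rounds and keeps each node awake for $O(\log\Delta/\log\log\Delta)$ rounds. We also prove that this awake complexity is optimal among algorithms whose round complexity is bounded by any function of $\Delta$. Even with randomization and unbounded messages, such an algorithm needs $\Omega(\log\Delta/\log\log\Delta)$ awake rounds to achieve a ratio polylogarithmic in $\Delta$.
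\end{abstract}

\noindent\textbf{Keywords:} minimum dominating set, sleeping model, awake complexity, lower bounds

\section{Introduction}

A set $D$ of nodes \emph{dominates} a graph $G=(V,E)$ if it meets the closed neighborhood $N^+(v)$ of every node $v$. The \emph{Minimum Dominating Set (MDS)} problem asks for a smallest such set. If closed neighborhoods have size at most $\Delta$, the greedy algorithm has ratio $1+\ln\Delta$~\cite{chvatal}. In the \congest{} model, a logarithmic ratio can be achieved in expectation in $O(\log^2\Delta)$ rounds, either by rounding a linear program~\cite{kmw06} or by parallelizing the greedy algorithm~\cite{gmrv}. Kuhn, Moscibroda, and Wattenhofer~\cite{kmw16} showed that a polylogarithmic ratio requires $\Omega(\log\Delta/\log\log\Delta)$ rounds, even in the \local{} model.

The \emph{sleeping} model of Chatterjee, Gmyr, and Pandurangan~\cite{cgp} measures energy by charging a node only for the rounds in which it is awake. Round lower bounds need not carry over to this measure. For example, a maximal independent set requires $\Omega(\sqrt{\log n/\log\log n})$ rounds~\cite{kmw16}, but only $O(\log\log n)$ awake rounds~\cite{dmp,gp}.

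The best previous result for MDS in the sleeping \congest{} model is due to Ji, Pai, and Pemmaraju~\cite{jpp}. It is an expected $O(\log\Delta)$-approximation with $O(\log^2\Delta)$ rounds and $O(\log\Delta)$ awake complexity. Independently, Ghaffari and Yeoh obtained an $\widetilde O(\log^2n)$-approximation with $O(\log n\log\log n)$ awake complexity (SPAA 2026; see \cite[Section~1.3]{jpp}). Ji et al.\ also give a tradeoff, but it reaches $o(\log\Delta)$ awake rounds only at ratio $\omega(\log\Delta)$. They leave the following question open, even for polynomially many rounds.

\begin{mdframed}
\textbf{Core Question:} Are $o(\log\Delta)$ awake rounds enough for an $O(\log\Delta)$-approximation of MDS, and how many awake rounds are necessary?
\end{mdframed}

\subsection{The Sleeping Model}

We use the model of~\cite{cgp,jpp}. Rounds are synchronous, and nodes share a clock. In each round, an awake node sends messages, receives the messages of its awake neighbors, and chooses its next awake round. Messages to sleeping nodes are lost. Messages have $O(\log n)$ bits in the sleeping \congest{} model and are unbounded in the sleeping \local{} model. The \emph{awake complexity} is the largest number of rounds in which any one node is awake.

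As in~\cite{jpp}, $\Delta\ge2$ is the maximum size of a closed neighborhood, and all nodes know $n$ and $\Delta$. The graph need not be connected. Our lower bound also grants the nodes distinct identifiers from $[n^3]$. We write $\opt$ for the size of a minimum dominating set, so $n\le\Delta\cdot\opt$. The symbol $\log$ denotes the binary logarithm.

\subsection{Our results}

Our first result lowers the awake complexity in the main theorem of~\cite{jpp} and keeps its round complexity. It also brings the approximation ratio close to that of the greedy algorithm.

\begin{theorem}\label{thm:upper}
For every constant $\eps>0$, there is a sleeping \congest{} algorithm that always returns a dominating set, of expected size at most $((1+\eps)\ln\Delta+O(1))\cdot\opt$. In every execution it uses $O(\log^2\Delta)$ rounds, and each node is awake in $O(\log\Delta/\log\log\Delta)$ of them. The hidden constants depend only on $\eps$.
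\end{theorem}

Our second result is a lower bound for algorithms that use $o(\log n)$ rounds when $\Delta$ is fixed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $\Delta\ge4$, $\alpha\ge1$, and $k$. Suppose that a randomized sleeping \local{} algorithm, on $n$-node graphs with this value of $\Delta$, runs in $o(\log n)$ rounds, has awake complexity at most $k$, and returns a dominating set of size at most $\alpha\cdot\opt$ with probability at least $1/2$. Then
\[
k\ \ge\ c\cdot\frac{\log\Delta}{\log(\alpha\log\Delta)}-1 .
\]
\end{theorem}

The restriction on rounds is met whenever the round complexity is bounded in terms of $\Delta$ alone, as in Theorem~\ref{thm:upper} and in the main theorem of~\cite{jpp}. By Markov's inequality, an expected ratio $\alpha$ gives ratio $2\alpha$ with probability at least $1/2$. The two theorems therefore match.

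\begin{corollary}
Among algorithms whose round complexity is bounded by a function of $\Delta$, the optimal awake complexity of an expected $O(\log\Delta)$-approximation of MDS is $\Theta(\log\Delta/\log\log\Delta)$. This holds in both the sleeping \congest{} and sleeping \local{} models, and also for ratio $O(\log^{\beta}\Delta)$ with any constant $\beta\ge1$.
\end{corollary}

\subsection{Challenges and ideas}

Like~\cite{jpp}, we start from the parallel greedy algorithm of Grunau, Mitrovi\'c, Rubinfeld, and Vakilian~\cite{gmrv}. It runs in \emph{stages} with geometrically decreasing thresholds. The \emph{residual degree} of a node $v$ is the number of undominated nodes in $N^+(v)$. Within a stage, nodes whose residual degree meets the threshold join $D$ with geometrically increasing probabilities. We reuse three ideas of~\cite{jpp}: a node acts only at its first successful coin, residual degrees are estimated from sampled neighbors, and estimation errors are charged in expectation.

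\medskip\noindent
\textbf{Challenge 1: Sleeping through most stages.}
The greedy analysis needs $\Omega(\log\Delta)$ stages to give a logarithmic ratio, and a node cannot predict the stage in which it will be needed~\cite[Appendix~B]{jpp}. We let a node miss such stages. It takes part in a small random set of stages, and all nodes wake together only once every $\Theta(\log\log\Delta)$ stages. Between two such checkpoints, a residual degree can exceed the threshold by a factor of $O(\log^{1/4}\Delta)$. The analysis tolerates $\log^{2/3}\Delta$ missed stages per node, because the resulting loss is $o(\log\Delta)$.

\medskip\noindent
\textbf{Challenge 2: Nodes that miss too many stages.}
We put these nodes into $D$ outright. This is cheap, since a node that is needed in many stages has very likely sampled one of them and joined $D$ already. The argument is in the spirit of the sampling lemmas of Clarkson~\cite{clarkson} and Kumar et al.~\cite{kmvv}.

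\medskip\noindent
\textbf{Challenge 3: Sleeping nodes can learn about distant nodes.}
Few awake rounds do not imply a small view, so the lower bound cannot rest on distance alone. We plant a solution with many levels, where each level is hidden until the previous one is found. A nested structure of this kind underlies the streaming lower bound of Chakrabarti and Wirth~\cite{cw}. We spread each level over many nodes with an error-correcting code, so that a small awake fraction of them cannot reveal it. We then show that a period in which few nodes wake uncovers only a constant number of levels, however long it lasts. The proof combines the belief propagation formulas for planted instances (see, e.g., \cite{zk}) with an expansion argument of the type used for expander codes~\cite{ss}. The expansion properties hold for all small sets simultaneously, which lets us handle adaptive wake schedules.

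\subsection{Other related work}

Augustine, Moses, and Pandurangan~\cite{amp} proved an $\Omega(\log n)$ awake lower bound for minimum spanning tree. Dufoulon, Pandurangan, and Robinson~\cite{dpr} recently proved polynomial awake lower bounds for several problems, including exact MDS. Their bounds rely on the bandwidth limit of \congest{}, whereas Theorem~\ref{thm:lower} allows unbounded messages and large approximation ratios.

\section{Awake-efficient \textsc{LazyMDS}}\label{sec:upper}

Fix a constant $q\in(1,2]$ with $q^5\le1+\eps$, and let $L=\ln\Delta$. Hidden constants in this section may depend on $q$. We assume that $\Delta$ exceeds a sufficiently large constant. Otherwise the output $D=V$ satisfies Theorem~\ref{thm:upper}. We first describe the algorithm without regard to sleeping, and give the wake schedule in Section~\ref{sec:schedule}.

Let $T_i=\Delta/q^i$, and let $S$ be the largest $i$ with $T_i\ge L^4$. Phase~1 has stages $1,\dots,S$. Each stage has $K=\lceil3\log_q\Delta\rceil+1$ iterations, with probabilities $p_k=q^{k-K}$. Thus $p_1\le\Delta^{-3}$ and $p_K=1$. We number all $N=SK=\Theta(L^2)$ iterations consecutively and call them \emph{steps}. Set
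\[
w=\lfloor\tfrac14\log_qL\rfloor,\qquad a=\lceil L^{1/2}\rceil,\qquad h=\lceil L^{2/3}\rceil,\qquad \kappa=\lceil5L/\ln L\rceil .
\]
The stages are grouped into \emph{blocks} of $w$ consecutive stages, of which the last may be shorter. Each block is followed by a \emph{checkpoint}.

Let $U_i$ be the set of undominated nodes just after the last step of stage $i$, before any checkpoint that follows, and let $U_0=V$. Write $d_i(v)=|N^+(v)\cap U_i|$. We say that $v$ \emph{lags} in stage $i$ if $d_i(v)>qT_i$.

Each node tosses $N$ independent coins with success probability $1/N$. It is an \emph{estimator} in step $t$ if coin $t$ is one of its first $\kappa$ successes. Define
\[
\widehat d^{\,t}(v)=N\cdot\bigl|\{u\in N^+(v): u\text{ is an estimator in step $t$ and is undominated before step }t\}\bigr| .
\]
Each node $v$ also draws a uniformly random set $A_v$ of $a$ stages. It is \emph{active} in stage $i$ if $i\in A_v$, or if $i>1$ is the first stage of a block and $v$ lagged in stage $i-1$. In step $t$ of stage $i$, an active node $v\notin D$ is a \emph{candidate} if $\widehat d^{\,t'}(v)\ge T_i$ for all steps $t'\le t$ of that stage. Hence the set of candidates can only shrink during a stage.

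Phase~2 uses exact residual degrees, with $g=L^{1/4}$ and $K'=\lceil3\log_g\Delta\rceil+1=O(L/\ln L)$. Algorithm~\ref{alg:lazy} gives both phases.

\begin{algorithm}[t]
\caption{\textsc{LazyMDS}}\label{alg:lazy}
\begin{algorithmic}[1]
\State $D\gets\emptyset$. Each node $v$ draws $A_v$ and its estimator coins.
\Statex \textbf{Phase 1: sampled stages.}
\For{$i=1,\dots,S$}
 \For{$k=1,\dots,K$}
  \State Each candidate joins $D$ independently with probability $p_k$. \Comment{regular join}
 \EndFor
 \If{stage $i$ ends a block}
  \State Each $v\notin D$ that has lagged in at least $h$ stages joins $D$. \Comment{forced join}
 \EndIf
\EndFor
\Statex \textbf{Phase 2: cleanup.}
\For{$i=1,\dots,20$}
 \For{$k=1,\dots,K'$}
  \State Each node of residual degree at least $g^{20-i}$ joins $D$ with probability $g^{k-K'}$.
 \EndFor
\EndFor
\State \Return $D$.
\end{algorithmic}
\end{algorithm}

\subsection{Wake schedule via unbalanced meeting sets}\label{sec:schedule}

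The virtual binary tree schedule of~\cite{bm,dmp,gp} would cost $\Theta(\log L)$ awake rounds for each of a node's $\kappa$ estimator steps, which is too many. We use a variant of higher arity that moves this cost to the active nodes.

\begin{lemma}\label{lem:meet}
There are sets $\Short(t),\Long(t)\subseteq[N]$ for $t\in[N]$, of sizes $O(1)$ and $O(L^{1/4})$ respectively, with the following property. For all $t,t'\in[N]$, some $x\in\Short(t)\cap\Long(t')$ lies between $t$ and $t'$ inclusive, and $x\ne t'$ if $t\neq t'$.
\end{lemma}
\begin{proof}
Let $b=\lceil L^{1/4}\rceil$, so $N<b^9$. Let $\Short(t)$ consist of the numbers $b^i\lfloor t/b^i\rfloor$ and $b^i\lceil t/b^i\rceil$, $0\le i\le8$, that lie in $[N]$. Let $\Long(t')$ consist of all $x\in[N]$ such that $b^i\mid x$ and $|x-t'|<b^{i+1}$ for some $0\le i\le8$. If $t=t'$, take $x=t$. Otherwise choose $i$ with $b^i\le|t-t'|<b^{i+1}$, and round $t$ toward $t'$ to a multiple $x$ of $b^i$. This moves $t$ by less than $|t-t'|$, so $x$ is as required.
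\end{proof}

At the start of a block, each node knows in which stages of the block it is active. For each of them it tosses its $K$ joining coins in advance. The step of the first success is its \emph{decision step}. Since candidacy is never regained within a stage, the node joins in that stage exactly when it is a candidate at its decision step.

Each step takes two rounds. A node is awake in the steps of $\Short(t)$ for each of its estimator steps $t$. For each of its decision steps $t'$, it is also awake in the steps of $\Long(t')$ that lie in the block of $t'$.
\begin{itemize}
\item In round 1 of step $x$, awake members of $D$ announce their membership.
\item In round 2, each awake node sends the list of its estimator steps $t\le x$ before which it was still undominated.
\item After round 2, nodes with decision step $x$ evaluate their estimates and join $D$ if they are candidates.
\end{itemize}
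A checkpoint takes three rounds, with all nodes awake. First, members of $D$ announce when they joined. Second, each node $u$ announces the least $i$ with $u\notin U_i$, if there is one yet. Each node $v$ now knows $d_i(v)$ for all past stages, so it knows where it lagged. Third, the nodes that are forced into $D$ announce this. In Phase~2 all nodes stay awake, and each iteration takes two rounds.

\subsection{Analysis}

\subsubsection{Correctness of estimation}

Call $v$ \emph{accurate} if, for every step $t$ of every stage $i$ of Phase~1, its residual degree $d$ before step $t$ satisfies
\[
d>qT_i\ \Longrightarrow\ \widehat d^{\,t}(v)\ge T_i,\qquad\qquad d<T_i/q\ \Longrightarrow\ \widehat d^{\,t}(v)<T_i .
\]
The \emph{$v$-silent run} is the execution of Phase~1 with the same random choices, except that $v$ never joins $D$. It does not depend on $A_v$, and it agrees with the real run until $v$ joins.

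\begin{lemma}\label{lem:accurate}
Each node $v$ is accurate with probability at least $1-\Delta^{-2}$. The same holds in the $v$-silent run.
\end{lemma}
\begin{proof}
A node has more than $\kappa$ successful estimator coins with probability at most $\binom N\kappa N^{-\kappa}\le1/\kappa!\le\Delta^{-4}$. So, except with probability $\Delta^{-3}$, no node of $N^+(v)$ discards a success. In that case $\widehat d^{\,t}(v)=NY_t$, where $Y_t$ counts the nodes of $N^+(v)$ that are undominated before step $t$ and whose coin $t$ succeeds.

In either run, the history before step $t$ is independent of the estimator coins of step $t$. Given that history, $Y_t$ is binomial with mean $d/N$. By Lemma~\ref{lem:chernoff}, the value $NY_t$ violates one of the two implications with probability $\exp(-\Omega(T_i/N))=\exp(-\Omega(L^2))$. A union bound over the $N$ steps completes the proof.
\end{proof}

\begin{lemma}\label{lem:lag}
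Every node lags in at most $h+w$ stages. If $v$ is accurate, then $d_i(v)\le q^{w+1}T_i$ for all $i\le S$.
\end{lemma}
\begin{proof}
A node is in $D$ after the checkpoint that follows its $h$-th lag, and it has residual degree $0$ from then on. This proves the first claim.

An accurate node cannot lag in a stage in which it is active. Indeed, its residual degree would exceed $qT_i$ throughout the stage, so it would be a candidate in the last iteration and join with probability $p_K=1$. Now let $i$ be the first stage of a block. If $v$ lagged in stage $i-1$, it is active in stage $i$, and so $d_i(v)\le qT_i$. Otherwise, or if $i=1$, we have $d_i(v)\le d_{i-1}(v)\le qT_{i-1}=q^2T_i$. In the rest of the block, the threshold falls by a factor of at most $q^{w-1}$.
\end{proof}

\subsubsection{Awake complexity}

\begin{lemma}\label{lem:awake}
The schedule of Section~\ref{sec:schedule} executes Algorithm~\ref{alg:lazy} exactly. It uses $O(\log\Delta)$-bit messages, $O(L^2)$ rounds, and $O(L/\ln L)$ awake rounds per node.
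\end{lemma}
\begin{proof}
We use induction over the steps. Let $u$ be an estimator in step $t$. From the last checkpoint, it knows which neighbors joined before the current block. If a neighbor joined in step $t'<t$ of the current block, Lemma~\ref{lem:meet} gives a step in $(t',t]$ in which both are awake. So $u$ knows its status by round~2 of step $t$. Next, let a neighbor $v$ of $u$ have decision step $t'\ge t$ in the same stage. Then both are awake in some step in $[t,t']$, where $v$ receives the list of $u$. Hence $v$ knows all the estimates that it needs.

The longest message has $O(\kappa\log N)=O(L)$ bits. There are $O(N+K')=O(L^2)$ rounds. A node is active in $O(a+h)$ stages by Lemma~\ref{lem:lag}, so its number of awake rounds is
\[
O\bigl(S/w+\kappa+(a+h)L^{1/4}+K'\bigr)=O(L/\ln L+L^{11/12})=O(L/\ln L).\qedhere
\]
\end{proof}

\subsubsection{Approximation analysis}

We need a sharper form of the first-cover bound of~\cite{gmrv,jpp}. Fix a stage of either phase and a node $u$. If $u$ is first dominated in an iteration of this stage, let $X_u$ be the number of nodes of $N^+(u)$ that join in that iteration. Otherwise let $X_u=0$.

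\begin{lemma}[First cover]\label{lem:first}
We have $\E[X_u]\le\lambda\Pr[X_u>0]+\Delta^{-2}$, where $\lambda=q$ in Phase~1 and $\lambda=g$ in Phase~2.
\end{lemma}
\begin{proof}
In this proof, write $p_k$ for the probabilities of the stage, so $p_1\le\Delta^{-3}$ and $p_{k+1}=\lambda p_k$. Let $n_k$ be the number of nodes of $N^+(u)$ that are allowed to join in iteration $k$, so $n_{k+1}\le n_k$. Let $I_k$ indicate that $u$ is undominated before iteration $k$. Then $\E[X_u]=\sum_k\E[I_kn_kp_k]$, and the first term is at most $\Delta^{-2}$. Conditioning on everything that precedes the joining coins of iteration $k$ gives
\[
\E[I_{k+1}n_{k+1}p_{k+1}]\le\lambda\,\E[I_kn_kp_k(1-p_k)^{n_k}]\le\lambda\,\E\bigl[I_k\bigl(1-(1-p_k)^{n_k}\bigr)\bigr].
\]
The last expectation is the probability that $u$ is first dominated in iteration $k$. Summing over $k$ proves the lemma.
\end{proof}

Let $D_{\rm reg}$, $D_{\rm forced}$, and $D_{\rm clean}$ be the sets of nodes that join regularly, by force, and in Phase~2.

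\begin{lemma}\label{lem:regular}
$\E|D_{\rm reg}|\le(q^4L+O(L^{11/12}))\cdot\opt$.
\end{lemma}
\begin{proof}
In stage $i$, the sum $\sum_uX_u$ equals the total residual degree of the joining nodes, each measured just before it joins. An accurate joining node contributes at least $T_i/q$. Also, $X_u>0$ implies $u\in U_{i-1}\setminus U_i$. Lemmas~\ref{lem:accurate} and~\ref{lem:first}, with $n\le\Delta\cdot\opt$, give
\[
\E|D_{\rm reg}|\le\frac n{\Delta^2}+\sum_{i=1}^S\frac q{T_i}\Bigl(q\,\E|U_{i-1}\setminus U_i|+\frac n{\Delta^2}\Bigr)
\le\opt+q^2\,\E\sum_{i=1}^S\frac{|U_{i-1}\setminus U_i|}{T_i}.
\]
Let $D^*$ be a minimum dominating set. The last sum is at most $\sum_{v\in D^*}\ell(v)$, where
\[
\ell(v)=\sum_{i=1}^S\frac{d_{i-1}(v)-d_i(v)}{T_i}\le q+(q-1)\sum_{i=1}^{S-1}\frac{d_i(v)}{T_i}
\]
by summation by parts. A stage in which $v$ does not lag has $d_i(v)/T_i\le q$. So for accurate $v$, Lemma~\ref{lem:lag} gives
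\[
\ell(v)\le q+(q-1)\bigl(qS+(h+w)q^{w+1}\bigr)\le q^2L+O(L^{11/12}).
\]
Here we used $S\le L/\ln q$, $q-1\le q\ln q$, and $q^w\le L^{1/4}$. Since $\ell(v)\le\Delta$ always, inaccuracy adds at most $1/\Delta$ to $\E[\ell(v)]$.
\end{proof}

\begin{lemma}\label{lem:forced}
$\E|D_{\rm forced}|\le2\eta\,\E|D_{\rm reg}|+\opt$, where $\eta=e^{-ah/S}=\exp(-\Omega(L^{1/6}))$.
\end{lemma}
\begin{proof}
Fix $v$. Let $\mathcal H$ be the event that, in the $v$-silent run, $v$ is accurate and lags in at least $h$ stages. On $\mathcal H$, let $F$ be the set of the first $h$ such stages. The silent run is independent of $A_v$, so $\Pr[A_v\cap F=\emptyset\mid\mathcal H]\le(1-h/S)^a\le\eta$.

Suppose that $\mathcal H$ holds and $i\in A_v\cap F$. In the real run, $v$ is not forced before the last step of stage $i$, since it has lagged fewer than $h$ times. If it has not joined regularly before that step, the two runs agree up to that step. Then $v$ is active, its residual degree has exceeded $qT_i$ throughout the stage, and all its estimates in the stage are at least $T_i$. So it joins in that step. It follows that $\Pr[v\in D_{\rm reg}]\ge(1-\eta)\Pr[\mathcal H]\ge\Pr[\mathcal H]/2$.

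If $v$ is forced, it lags at least $h$ times in the silent run. So either it is inaccurate in that run, or $\mathcal H$ holds and $A_v\cap F=\emptyset$. Therefore
\[
\Pr[v\in D_{\rm forced}]\le\Delta^{-2}+\eta\Pr[\mathcal H]\le\Delta^{-2}+2\eta\Pr[v\in D_{\rm reg}].
\]
Summing over $v$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:clean}
The output is a dominating set, and $\E|D_{\rm clean}|=O(\sqrt L)\cdot\opt$.
\end{lemma}
\begin{proof}
The last iteration has threshold $1$ and probability $1$, so every node that is still undominated joins $D$.

When Phase~2 starts, an accurate node has residual degree at most $q^{w+1}T_S\le q^2L^{17/4}\le g^{20}$. When stage $i>1$ of Phase~2 starts, all residual degrees are below the previous threshold $g^{21-i}$. Summing over $D^*$ shows that, for every $i$, the expected number of undominated nodes at the start of stage $i$ is at most $(g^{21-i}+1)\opt$. By Lemma~\ref{lem:first}, the expected number of nodes that join in this stage is at most
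\[
\frac{g\,(g^{21-i}+1)\opt+n\Delta^{-2}}{g^{20-i}}=O(g^2)\cdot\opt .
\]
There are $20$ stages, and $g^2=\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:awake} gives the bounds on messages, rounds, and awake rounds. By Lemmas~\ref{lem:regular}--\ref{lem:clean}, the output is a dominating set of expected size at most $(q^4+o(1))L\cdot\opt$. For large $\Delta$, this is at most $(1+\eps)\ln\Delta\cdot\opt$.
\end{proof}

\section{The awake lower bound}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. Its notation is independent of Section~\ref{sec:upper}, and we do not optimize constants.

Let $Q=2^{60}$ and $p=Q^{-10}$. Let $r$ be the least multiple of $64$ that exceeds a sufficiently large absolute constant and satisfies
\begin{equation}\label{eq:r}
2^{r/64}\ge10^5\,\alpha\,Q^{10}r^2\log^3\Delta .
\end{equation}
Then $r=O(\log(\alpha\log\Delta))$. Set
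\[
\theta=2^{-r/64},\qquad\delta=2^{-r/3},\qquad H=\Bigl\lfloor\frac{\log\Delta}{301\,r}\Bigr\rfloor,\qquad Y=Q^{rH}.
\]
Note that $H\theta\le1/2$ and $Y^5<\Delta$. If $H<2k/p+5$, the bound of Theorem~\ref{thm:lower} holds. We therefore assume
\begin{equation}\label{eq:H}
H\ge2k/p+5
\end{equation}
and derive a contradiction. All these parameters stay fixed while a size parameter $m$ tends to infinity through multiples of $1/\theta$. The notation $o(\cdot)$ refers to this limit.

\subsection{The hard distribution}

Fix a linear code $\code\subseteq\mathbb F_Q^r$ of dimension $r/2$ and minimum distance greater than $r/4$. Such a code exists: a random linear map from $\mathbb F_Q^{r/2}$ sends some nonzero vector to a word of weight at most $r/4$ with probability at most $Q^{r/2}\cdot2^rQ^{r/4}\cdot Q^{-r}<1$.

\medskip\noindent\textbf{Clusters.}
The graph has $m$ \emph{clusters}, each an independent set. A cluster has one \emph{apex} node. It also has one \emph{element} node for each tuple $z=(z_1,\dots,z_{H-1},J)$ with $z_j\in\code$, $J\subseteq[r]$, and $|J|=r/2$. We put $z_0=0$. The cluster has a \emph{port} for each name $(j,s,i,b)\in[H]\times\code\times[r]\times\mathbb F_Q$. We call $j$ the \emph{level} and $s$ the \emph{prefix} of the port. The port \emph{covers} the apex, and it covers the element $z$ if
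\[
z_{j-1}=s\qquad\text{and}\qquad
\begin{cases}z_{j,i}\ne b&\text{when }j<H,\\ i\in J&\text{when }j=H.\end{cases}
\]
A cluster has at most $Y$ nodes and at most $Y$ ports.

For $\tau\in\code^H$, with $\tau_0=0$, let $\pth(\tau)=\{(j,\tau_{j-1},i,\tau_{j,i}):j\in[H],\,i\in[r]\}$. Each cluster independently draws a uniform \emph{secret} $\sigma\in\code^H$. The ports in $\pth(\sigma)$ are its \emph{path ports}. Each path port is \emph{planted} independently with probability $7/8$, and all other ports are unplanted.

\medskip\noindent\textbf{Connectors.}
There are also $m$ nodes called \emph{connectors}. For each $j\in[H]$, exactly $\theta m$ of them have \emph{type} $j$, and the rest have type $0$. Each port independently picks an \emph{endpoint}. A planted port of level $j$ picks a uniform connector of type $j$. An unplanted port picks a uniform connector among all $m$. The ports are thus the edges of a bipartite multigraph $\Gamma$ on clusters and connectors.

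\medskip\noindent\textbf{The input graph.}
A connector is \emph{overloaded} if its degree in $\Gamma$ exceeds $Y^4$. In $G$, overloaded connectors are isolated. Every other connector is adjacent to the nodes covered by its ports. All degrees are then at most $Y^5<\Delta$. We add a disjoint star on $\Delta$ nodes, so that the maximum closed-neighborhood size is exactly $\Delta$. The number of nodes $n=\Theta(m)$ is not random. Nodes get independent uniform identifiers from $[n^3]$, which are distinct with probability $1-o(1)$, and each node orders its edges by the identifiers of its neighbors.

\begin{lemma}\label{lem:opt}
For large $m$, we have $\opt\le30H\theta m$ with probability at least $9/10$.
\end{lemma}
\begin{proof}
Suppose that a cluster has fewer than $r/4$ unplanted path ports on every level. We claim that its planted ports cover every element $z$. If $z_j=\sigma_j$ for all $j<H$, some planted port of level $H$ has its index $i$ in $J$. Otherwise take the least $j$ with $z_j\ne\sigma_j$. These codewords differ in more than $r/4$ coordinates, and one of those coordinates has a planted port, which covers $z$.

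It follows that the center of the star and the following sets together dominate $G$.
\begin{enumerate}
\item The $H\theta m$ connectors of nonzero type.
\item The endpoints of ports $(1,0,1,0)$ and $(1,0,1,1)$ in each cluster that violates the supposition above. These two ports cover the cluster. By Lemma~\ref{lem:chernoff}, the expected cost is at most $2He^{-r/32}m\le2H\theta^2m\le\theta m$.
\item All nodes of the clusters that have an overloaded endpoint. The endpoint of a given port has at most $Y+r/\theta\le2Y$ other edges in expectation, so it is overloaded with probability at most $2Y^{-3}$. The expected cost is at most $2m/Y\le\theta m$.
\item The apexes of the first $\theta m$ clusters, and the connectors not adjacent to any of them. Each cluster has at least $Q^{r/2}$ unplanted ports, so a connector is missed with probability at most $\exp(-\theta Q^{r/2})+2Y^{-3}\le\theta$. The expected cost is at most $2\theta m$.
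\end{enumerate}
Thus $\E[\opt]\le(H+4)\theta m+1\le3H\theta m$, and Markov's inequality applies.
\end{proof}

Consider an algorithm as in Theorem~\ref{thm:lower}. Give each possible identifier its own random tape, and fix all tapes by averaging. We obtain a deterministic algorithm that succeeds on the random graph $G$ with probability at least $1/2-o(1)$. Let $R=o(\log m)$, with $R\ge1$, bound its number of rounds.

\subsection{Views and the limiting tree}

We simulate the algorithm by a full-information protocol on $\Gamma$, in which each cluster is a single party that never sleeps. The \emph{label} of a party lists the identifiers of its nodes, and its \emph{view} at time $-1$ is its label. Each round $t=0,\dots,R$ has two parts.
\begin{enumerate}
\item Each awake connector receives, over each of its edges, the port name and the view of the cluster at time $t-1$.
\item Each awake connector sends its updated view over all its edges.
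\end{enumerate}
A view consists of the label and the history of each edge, including the silent rounds. For a connector, these histories form a multiset. Secrets, types, and planted flags are not given to anyone.

All connectors are awake in round $0$. Afterwards, a connector is awake when the algorithm wakes it. By induction, the view of a party at time $t$ determines the states of its nodes after round $t$. In particular, a cluster knows the next awake round of each of its endpoints. On views that arise from no legal input, we extend the algorithm arbitrarily, with at most $k$ awake rounds per connector after round $0$.

The local limit of $\Gamma$ is the following random tree. Let $\pi_f$ be the probability that the port named $f$ is planted. On every level, the numbers $\pi_f/\theta$ sum to $M=7r/(8\theta)$.
\begin{itemize}
\item A cluster draws its secret and planted flags, conditioned on the flag of its parent edge if it has one. Every other port leads to a new connector.
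\item A connector reached by a planted port of level $j$ has type $j$. Any other connector has each type $j\in[H]$ with probability $\theta$, and type $0$ otherwise.
\item For each name $f$, a connector has $\mathrm{Poisson}(1-\pi_f)$ unplanted child edges named $f$. If its type is the level of $f$, it also has $\mathrm{Poisson}(\pi_f/\theta)$ planted ones. These counts are independent, and each edge leads to a new cluster.
\end{itemize}
Labels are independent and uniform. The root may be a cluster or a connector. The \emph{marks} are the labels, port names, secrets, types, and flags.

\begin{lemma}\label{lem:limit}
Let $\phi$ be a function of the marked ball of radius $2R+4$ around a cluster. It may depend on $m$, but must be bounded independently of $m$. With probability $1-o(1)$, the average of $\phi$ over the clusters of $\Gamma$ is within $o(1)$ of its expectation at the root of the tree. The same holds for connectors.
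\end{lemma}
\begin{proof}
Explore the balls around two independent uniform roots by breadth-first search. As long as $m^{o(1)}$ parties have been seen, each exploration step is within total variation distance $m^{-1+o(1)}$ of the corresponding step in the tree. The error comes from hitting a party already seen, from conditioning on the absence of edges to explored connectors, and from the Poisson approximation of the edge counts. In the tree, the mean number of children is bounded independently of $m$, and $R=o(\log m)$. So the expected size of a ball is $m^{o(1)}$. The two balls can therefore be coupled with two independent trees, with error $o(1)$. Hence the average has the stated mean up to $o(1)$ and has variance $o(1)$. Apply Chebyshev's inequality.
\end{proof}

For a possible view of a cluster, let $\mu$ be the conditional law of the secret of the root of the tree, given that the root has this view. We call $\mu$ the \emph{posterior} of the view. This also defines the posterior for clusters of $\Gamma$ and for non-root clusters, because their views occur at the root with positive probability (unfold their neighborhoods into trees). The following two definitions apply both in the tree and in $\Gamma$.
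\begin{itemize}
\item A cluster with secret $\sigma$ is \emph{$j$-exposed} at time $t$ if, at some time $t'\le t$, its posterior satisfied $\mu\{\tau:\tau_j=\sigma_j\}\ge2^{-r}$.
\item Let $e$ be a path port of level $j$ with endpoint $v$, and let $t_v$ be the last round up to $t$ in which $v$ is awake. The port $e$ is \emph{informed} at time $t$ if it is planted and $v$ has another planted edge whose cluster is $(j-1)$-exposed at time $t_v-1$.
\end{itemize}
Both properties persist once they hold, and a port can become informed only when its endpoint is awake. Since $|\code|>2^r$, no cluster is $j$-exposed at time $-1$ for any $j\ge1$.

\subsection{Analysis}

\subsubsection{What a cluster can learn}

We first work in the tree rooted at a cluster. For a child edge $e$ of a party, let $P_e$ and $N_e$ be the laws of the marked subtree below $e$ when $e$ is planted and unplanted, respectively. The messages that come up through $e$ are determined by this subtree and by the messages sent down. Given the history of $e$ up to the current time, let $E_e$ be the set of subtrees that give the recorded replies when they are fed the recorded messages. Define
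\[
\Lambda_e=\frac{P_e(E_e)}{N_e(E_e)},\qquad g_e=\frac18+\frac78\Lambda_e,\qquad\omega_e=\frac{\pi_e}{1-\pi_e}\Lambda_e .
\]
Edges with $\pi_e=0$ are never planted, and for them we put $\Lambda_e=1$.

\begin{lemma}[Posterior formulas]\label{lem:bp}
The following hold at every time $t\ge0$.
\begin{enumerate}
\item[(a)] The posterior $\mu(\tau)$ is proportional to $w(\tau)=\prod_{e\in\pth(\tau)}g_e$.
\item[(b)] Let $e$ be a path port of level $j$ of the root, with endpoint $v$. Then
\[
\Lambda_e\le1/\theta\qquad\text{and}\qquad\Lambda_e\le2\exp(-M)\prod_f(1+\omega_f/\theta),
\]
where $f$ ranges over the child edges of $v$ of level $j$.
\item[(c)] Let $f$ be such an edge, with prefix $s$, and let $\mu'$ be the posterior of the last view that $v$ received over $f$. Then $\omega_f\le7\mu'\{\tau:\tau_{j-1}=s\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A view determines all messages that its owner has sent. By induction on the rounds, the root has a given view if and only if it has the recorded label and the subtree below each port $e$ lies in $E_e$. Given the secret and the flags, these subtrees are independent. Averaging over the flags, the probability of the view given secret $\tau$ is proportional to $w(\tau)\prod_eN_e(E_e)$. The prior is uniform, so (a) follows. It also holds at time $-1$, when all $\Lambda_e$ equal $1$.

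(b) Let $\rho_i$ be the probability of $E_e$ given that $v$ has type $i$. Then $P_e(E_e)=\rho_j$ and $N_e(E_e)\ge\theta\rho_j+\rho_0/2$. The event $E_e$ specifies the label of $v$ and the multiset of names and reply sequences of its child edges. For a fixed name and fixed messages from $v$, the possible reply sequences partition the subtrees. So the numbers of child edges with each name and reply sequence are independent Poisson variables. For the class of an edge $f$, the mean is $(1-\pi_f)N_f(E_f)$ under type $0$. Under type $j$, it is larger by $\pi_fP_f(E_f)/\theta$ if $f$ has level $j$, and is unchanged otherwise. The sum of all the means is larger by $M$. Hence $\rho_j/\rho_0=\exp(-M)\prod_f(1+\omega_f/\theta)$, which gives (b).

(c) Let $w'$ and $g'$ be the quantities of (a) for the view received over $f$. Put
\[
x=\sum_{\tau:\,f\in\pth(\tau)}\frac{w'(\tau)}{8g'_f},\qquad y=\sum_{\tau:\,f\notin\pth(\tau)}w'(\tau).
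\]
The event $E_f$ specifies the label of the child cluster and the histories of its ports other than $f$. By the factorization in (a), the numbers $\pi_fP_f(E_f)$ and $(1-\pi_f)N_f(E_f)$ are in the ratio $7x:(x+y)$. So $\omega_f=7x/(x+y)$. This expression increases with $x$, and $8g'_f\ge1$. Thus $\omega_f\le7\mu'\{\tau:f\in\pth(\tau)\}$, which implies (c).
\end{proof}

For $2\le j\le H-1$, call a cluster \emph{$j$-unlucky} if it first becomes $j$-exposed at a time when it has fewer than $r/4$ informed ports of level $j$ and fewer than $8$ informed ports of level $j+1$.

\begin{lemma}\label{lem:unlucky}
The root of the tree is $j$-unlucky with probability at most $2^{-r/2}$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the set of the $2r$ path ports of the root on levels $j$ and $j+1$. For unplanted $e\in\mathcal P$, let $Z_e=\Lambda_e$. For planted $e\in\mathcal P$, let $Z_e=\exp(-M)\prod_f(1+\omega_f/\theta)$, where $f$ ranges over the \emph{unplanted} child edges of the endpoint of $e$ that have the same level as $e$. We exclude three bad events.

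\smallskip\noindent\textit{Too many planted edges.}
The first event is that the endpoint of some planted $e\in\mathcal P$ has more than $\theta2^r/11$ planted child edges. The mean number is $M\le r/\theta$, so this event has probability at most $22r^2\theta^{-2}2^{-r}$.

Suppose that it does not occur, and let $e\in\mathcal P$ be planted but not informed. By Lemma~\ref{lem:bp}(c), each planted child edge $f$ of its endpoint has $\omega_f\le7\cdot2^{-r}$. Together these edges contribute a factor of at most $\exp(7/11)<2$ in Lemma~\ref{lem:bp}(b), so $\Lambda_e\le4Z_e$. Hence, at all times,
\begin{equation}\label{eq:g}
g_e\le1+4Z_e\qquad\text{for every $e\in\mathcal P$ that is not informed.}
\end{equation}

\noindent\textit{Misleading replies.}
The second event is that $\Pi=\prod_{e\in\mathcal P}(1+4Z_e)$ ever exceeds $50^r$. Call an edge \emph{free} if its ratio $\Lambda$ appears in the definition of some $Z_e$. Free edges are unplanted, and the subtrees below them are disjoint. Condition on the entire marked tree outside these subtrees. The subtrees are then independent, with laws $N_f$.

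The messages sent into these subtrees are determined by the conditioned data and by their earlier replies. Thus each joint history of replies is a product event, of probability $\prod_fN_f(E_f)$. For a set $F$ of free edges, $\prod_{f\in F}\Lambda_f$ is therefore the likelihood ratio of this history when $N_f$ is replaced by $P_f$ for all $f\in F$. So it is a nonnegative supermartingale in $t$. The process $\Pi$ is a nonnegative linear combination of such products, and is a supermartingale too.

At time $-1$, all ratios equal $1$. For planted $e$, averaging over the Poisson edge counts at that time gives
\[
\E[Z_e]=\exp(-M)\prod_f\exp\Bigl((1-\pi_f)\cdot\frac{\pi_f}{(1-\pi_f)\theta}\Bigr)=1,
\]
where the product is over the port names on the level of $e$. The counts at different endpoints are independent, so the initial expectation of $\Pi$ is $5^{2r}$. By Lemma~\ref{lem:ville}, the second event has probability at most $2^{-r}$.

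\smallskip\noindent\textit{An atypical secret.}
Let $\sigma_{-j}$ be the secret without its $j$-th codeword. The third event is that the root becomes $j$-exposed, and its view $\mathcal V$ at the first such time satisfies
\begin{equation}\label{eq:cond}
\mu(\tau_j=\sigma_j\mid\tau_{-j}=\sigma_{-j})<4^{-r}.
\end{equation}
A view contains all earlier views, so $\mathcal V$ and $\sigma_j$ determine that this is the first such time. Condition on $\mathcal V$ and on $\sigma_j=s$. Then $\mu(\tau_j=s)\ge2^{-r}$. By Bayes' rule, each value $y$ of $\sigma_{-j}$ that satisfies \eqref{eq:cond} has conditional probability at most $2^{-r}\mu(\tau_{-j}=y)$. So the third event has probability at most $2^{-r}$.

\smallskip\noindent\textit{An unlucky root causes a bad event.}
Suppose that the root is $j$-unlucky and that the first two events do not occur. Consider the time at which it first becomes $j$-exposed. Let $I\subseteq[r]$ index its informed ports of level $j$, so $|I|<r/4$. Since $\code$ is linear, at least $Q^{r/4}=32768^r$ secrets $\tau$ satisfy $\tau_{-j}=\sigma_{-j}$ and $\tau_{j,i}=\sigma_{j,i}$ for all $i\in I$.

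For such $\tau$, the sets $\pth(\tau)$ and $\pth(\sigma)$ share all ports outside levels $j$ and $j+1$, as well as the informed ports of level $j$. Each remaining factor of $w(\tau)$ is at least $1/8$. At most seven remaining factors of $w(\sigma)$ belong to informed ports, and each of these is at most $1/\theta$. The others are bounded by \eqref{eq:g}. Therefore
\[
\frac{w(\tau)}{w(\sigma)}\ge\frac{8^{-2r}}{\theta^{-7}\,50^r}\ge6400^{-r}.
\]
The left side of \eqref{eq:cond} is thus at most $(6400/32768)^r<4^{-r}$, and the third event occurs.

The three events have total probability at most $(22r^2\theta^{-2}+2)2^{-r}\le2^{-r/2}$.
\end{proof}

\subsubsection{Expansion}

Let $W$ be a set of connectors. A prefix $s$ is \emph{$(W,j)$-heavy} in a cluster if at least $r/8$ of the cluster's $rQ$ ports with level $j$ and prefix $s$ have their endpoints in $W$.

\begin{lemma}\label{lem:expand}
With probability $1-o(1)$, the following hold in $\Gamma$ for every level $j$.
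\begin{enumerate}
\item[(a)] For every set $B$ of at most $2^{-r/4}m$ clusters, at most $4|B|$ of the level-$j$ path ports of $B$ share an endpoint with another level-$j$ path port of $B$.
\item[(b)] For every set $W$ of at most $2pm$ connectors, there are at most $2m$ pairs $(C,s)$ such that $s$ is $(W,j)$-heavy in the cluster $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on all secrets and flags, so that the endpoints are independent.

(a) Let $|B|=b$, and reveal the $rb$ endpoints one at a time. Each repeats an earlier one with probability at most $rb/(\theta m)$. A violation requires at least $2b$ repeats. So the probability that some set of size $b$ violates (a) is at most
\[
\binom mb\binom{rb}{2b}\Bigl(\frac{rb}{\theta m}\Bigr)^{2b}\le\Bigl(\frac{6r^4b}{\theta^2m}\Bigr)^b .
\]
This is at most $2^{-b}$ for $b\le2^{-r/4}m$, and it tends to $0$ for each fixed $b\ge1$. The sum over $b$ is therefore $o(1)$.

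(b) Fix $W$. In each cluster, the level-$j$ ports with prefix $s\ne\sigma_{j-1}$ are unplanted. The corresponding pairs $(C,s)$ are heavy independently, each with probability at most
\[
\binom{rQ}{r/8}(2p)^{r/8}\le(48Qp)^{r/8}\le Q^{-r}.
\]
The probability that at least $m$ of them are heavy is at most $\binom{mQ^{r/2}}{m}Q^{-rm}\le4^{-m}$. Take a union bound over the at most $2^m$ sets $W$. The prefixes $s=\sigma_{j-1}$ add at most $m$ pairs.
\end{proof}

\subsubsection{Epochs}

Let $a_t$ be the probability that the root of the connector-rooted tree is awake in round $t$. Then $\sum_{t=1}^Ra_t\le k$. Let $t_0=0$. While $t_\ell<R$, let $t_{\ell+1}$ be the least $t$ with $\sum_{t_\ell<t'\le t}a_{t'}>p$, or $R$ if there is none. This divides the rounds into $\ell^*\le k/p+1$ \emph{epochs}, with $t_{\ell^*}=R$. By \eqref{eq:H}, we have $2\ell^*+2\le H-1$.

For $\ell<\ell^*$, let $W_\ell$ be the set of connectors that are awake in some round strictly between $t_\ell$ and $t_{\ell+1}$. Let $W_{\ell^*}$ be the set of connectors in the output. For every $\ell\le\ell^*$, the view of a cluster at time $t_\ell$ determines which of its endpoints lie in $W_\ell$. For $\ell<\ell^*$, this is because membership depends only on the next awake round of the connector.

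Let $B_j(t)$ be the set of clusters of $\Gamma$ that are $j$-exposed at time $t$. Call $\Gamma$ \emph{typical} if it satisfies both parts of Lemma~\ref{lem:expand} and the following conditions.
\begin{enumerate}
\item[(T1)] For $2\le j\le H-1$, at most $2\cdot2^{-r/2}m$ clusters are $j$-unlucky.
\item[(T2)] For $\ell<\ell^*$, we have $|W_\ell|\le2pm$.
\item[(T3)] For $\ell\le\ell^*$ and $2\le j\le H$, if $|W_\ell|\le2pm$, then the prefix $\sigma_{j-1}$ is $(W_\ell,j)$-heavy in at most $|B_{j-1}(t_\ell)|+3\cdot2^{-r}m$ clusters.
\end{enumerate}

\begin{lemma}\label{lem:typical}
$\Gamma$ is typical with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The number of conditions is bounded independently of $m$. Condition (T1) follows from Lemmas~\ref{lem:limit} and~\ref{lem:unlucky}. Condition (T2) follows from Lemma~\ref{lem:limit}, since a root connector lies in $W_\ell$ with probability at most $p$.

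For (T3), the view of a root cluster at time $t_\ell$ determines its $(W_\ell,j)$-heavy prefixes. Summing the posterior over those heavy prefixes whose posterior is below $2^{-r}$ gives
\[
\Pr[\sigma_{j-1}\text{ is heavy and the root is not $(j-1)$-exposed at time }t_\ell]\le2^{-r}\,\E[\#\text{heavy prefixes}].
\]
Apply Lemma~\ref{lem:limit} to both sides. With probability $1-o(1)$, the number of such clusters in $\Gamma$ is at most $2^{-r}$ times the number of heavy pairs, plus $o(m)$. Lemma~\ref{lem:expand}(b) now gives (T3).
\end{proof}

Let $I_j(t)$ be the set of clusters with at least $r/4$ informed ports of level $j$ at time $t$. Let $X_j(t)\supseteq I_j(t)$ be the set of those with at least $r/8$.

\begin{lemma}\label{lem:spread}
Let $\Gamma$ be typical, $m$ large, $2\le j\le H-1$, and $0\le t\le R$.
\begin{enumerate}
\item[(a)] If $|I_j(t)|\le2\delta m$, then $|B_j(t)|\le2|I_j(t)|+4\cdot2^{-r/2}m$.
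\item[(b)] If $|B_{j-1}(t-1)|\le5\delta m$, then $|X_j(t)|\le320\,\delta m/r$ and $|B_j(t)|\le\delta m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Call a cluster a \emph{seed} if it is $j$-unlucky or lies in $I_j(t)$, and let $u$ be the number of seeds. By (T1), it suffices to show that $|B_j(t)|\le2u$. Suppose not. Let $B$ consist of the first $2u+1$ clusters to become $j$-exposed, with ties broken arbitrarily. Then $|B|\le2^{-r/4}m$.

At least $u+1$ members of $B$ are not seeds. Each of them has at least $8$ informed ports of level $j+1$ when it becomes $j$-exposed. Each such port shares its endpoint with a planted level-$(j+1)$ port of a cluster that was $j$-exposed strictly earlier, and that cluster lies in $B$. So at least $8(u+1)>4|B|$ of the level-$(j+1)$ path ports of $B$ share endpoints. This contradicts Lemma~\ref{lem:expand}(a).

(b) Let $B=B_{j-1}(t-1)$. If $B$ is empty, so is $X_j(t)$. Otherwise choose $X'\subseteq X_j(t)$ of size $\min\{|X_j(t)|,|B|\}$. Each informed level-$j$ port of $X'$ shares its endpoint with another level-$j$ path port, which belongs to $B$. Since $|B\cup X'|\le2|B|\le2^{-r/4}m$, Lemma~\ref{lem:expand}(a) gives $r|X'|/8\le8|B|$. Thus $|X'|\le64|B|/r<|B|$, and so $X'=X_j(t)$. This proves the first bound. Part (a) then gives $|B_j(t)|\le640\,\delta m/r+4\cdot2^{-r/2}m\le\delta m$.
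\end{proof}

We can now show that each epoch uncovers at most two levels.

\begin{lemma}\label{lem:epochs}
If $\Gamma$ is typical and $m$ is large, then $|B_{H-1}(R)|\le\delta m$.
\end{lemma}
\begin{proof}
We prove by induction that $|B_{2\ell+2}(t_\ell)|\le\delta m$ for $0\le\ell\le\ell^*$. Since $B_1(-1)$ is empty, Lemma~\ref{lem:spread}(b) gives the case $\ell=0$.

Assume the claim for some $\ell<\ell^*$. Let $j=2\ell+3$ and $t=t_{\ell+1}-1$. A port that is informed at time $t$ was either informed at time $t_\ell$ or has its endpoint in $W_\ell$. So every cluster in $I_j(t)$ either lies in $X_j(t_\ell)$ or has a $(W_\ell,j)$-heavy prefix $\sigma_{j-1}$. We have $B_{j-1}(t_\ell-1)\subseteq B_{j-1}(t_\ell)$, and the latter set has size at most $\delta m$. Lemma~\ref{lem:spread}(b), (T2), and (T3) give
\[
|I_j(t)|\le320\,\delta m/r+\delta m+3\cdot2^{-r}m\le2\delta m .
\]
By Lemma~\ref{lem:spread}(a), $|B_j(t_{\ell+1}-1)|\le5\delta m$. By Lemma~\ref{lem:spread}(b), $|B_{j+1}(t_{\ell+1})|\le\delta m$. This completes the induction.

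Thus $|B_{2\ell^*+2}(R)|\le\delta m$. Since $B_j(R-1)\subseteq B_j(R)$, repeated use of Lemma~\ref{lem:spread}(b) with $t=R$ extends this bound to all levels up to $H-1$.
\end{proof}

\subsection{The lower bound theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each cluster, call the ports $(j,\sigma_{j-1},i,b)$ with $j<H$ and $b\ne\sigma_{j,i}$ \emph{rivals}. A cluster has at most $\nu=rQH$ rivals. They are unplanted, so their endpoints are independent and uniform. Let $y_v$ be the number of rivals with endpoint $v$. Then $\E[\sum_vy_v^2]\le m(\nu+\nu^2)\le2m\nu^2$. Hence $\sum_vy_v^2\le20m\nu^2$ with probability at least $9/10$.

With probability at least $4/5-o(1)$, this bound holds, the bound of Lemma~\ref{lem:opt} holds, the identifiers are distinct, and $\Gamma$ is typical. The algorithm succeeds with probability at least $1/2-o(1)$. So for large $m$, it succeeds on some instance with all four properties. Let $D$ be its output on that instance. By \eqref{eq:r} and $H\le\log\Delta$,
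\[
|D|\le30\alpha H\theta m\le\frac m{3000\,Q^{10}r^2H^2}\le\min\Bigl\{pm,\ \frac m{3000\,\nu^2}\Bigr\}.
\]
Let $W=W_{\ell^*}$ be the set of connectors in $D$. We discard three kinds of clusters.
\begin{itemize}
\item Those in which $\sigma_{H-1}$ is $(W,H)$-heavy. By (T3) and Lemma~\ref{lem:epochs}, there are at most $2\delta m$.
\item Those that contain a node of $D$. There are at most $pm$.
\item Those with a rival whose endpoint is in $W$. By the Cauchy--Schwarz inequality, there are at most $\sum_{v\in W}y_v\le\sqrt{20m\nu^2|W|}<m/10$.
\end{itemize}
Some cluster remains. Fewer than $r/8$ of its level-$H$ ports with prefix $\sigma_{H-1}$ have an endpoint in $W$. Choose $J\subseteq[r]$ of size $r/2$ that avoids the indices $i$ of these ports, and consider the element $z=(\sigma_1,\dots,\sigma_{H-1},J)$. The only ports that cover $z$ are the rivals and the ports $(H,\sigma_{H-1},i,b)$ with $i\in J$. None of them has its endpoint in $D$, and $z\notin D$. So $z$ is not dominated, a contradiction.

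Hence \eqref{eq:H} is false, and $k>p(H-5)/2$. Since $r=O(\log(\alpha\log\Delta))$, the definition of $H$ gives the stated bound.
\end{proof}

\section{Conclusions}

When the number of rounds is bounded in terms of $\Delta$, an expected logarithmic approximation of MDS has awake complexity $\Theta(\log\Delta/\log\log\Delta)$. The upper bound needs only $O(\log^2\Delta)$ rounds and short messages, and it nearly attains the greedy ratio. Within this class of algorithms, more rounds, longer messages, and a polylogarithmic ratio save at most a constant factor in awake rounds.

Our lower bound uses the $o(\log n)$ limit on rounds only in Lemma~\ref{lem:limit}, where it makes the views tree-like. The bound does not cover algorithms with $\mathrm{poly}(\log n)$ rounds, and it does not exclude awake bounds that grow slowly with $n$. It would be interesting to remove the limit on rounds. Another question is whether Theorem~\ref{thm:upper} extends to weighted MDS, or to an approximation guarantee that holds with high probability.

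\appendix
\section{Probability bounds}

For reference, we state the textbook inequalities used above.

\begin{lemma}[Chernoff--Hoeffding]\label{lem:chernoff}
Let $X$ be a sum of $s$ independent $\{0,1\}$-valued random variables, and let $0<\gamma\le1$.
\begin{enumerate}
\item If $0\le x\le\E[X]$, then $\Pr[X\le(1-\gamma)x]\le\exp(-\gamma^2x/2)$.
\item If $x\ge\E[X]$, then $\Pr[X\ge(1+\gamma)x]\le\exp(-\gamma^2x/3)$.
\item $\Pr[X\ge\E[X]+\gamma s]\le\exp(-2\gamma^2s)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Ville]\label{lem:ville}
If $(Z_t)_{t\ge0}$ is a nonnegative supermartingale and $x>0$, then $\Pr[\sup_tZ_t\ge x]\le\E[Z_0]/x$.
\end{lemma}

\end{document}
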